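# Beyond Exact Constraints: A Complexity Dichotomy for Lagrangian Methods with Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian methods for constrained learning often differentiate a surrogate of each constraint and let the true constraint drive the multiplier. We classify the cost of finding their fixed points when the objective is smooth and non-convex and the multipliers are bounded. Our results are: (i) a dichotomy for a single smooth constraint in $n$ variables with a connected regular boundary, for which the query complexity is $\mathcal O(1/\epsilon^2)$ if the surrogate is constant on that boundary and $(1/\epsilon)^{\Theta(n)}$ for every other smooth surrogate; (ii) an exponential lower bound and PPAD-hardness at constant accuracy, even for an affine constraint and an affine surrogate under Slater's condition; and (iii) an algorithm that recovers the rate $\widetilde{\mathcal O}(m/\epsilon^2)$ for $m$ bounded, possibly discontinuous constraints by randomizing over $2m+1$ points. Randomization can therefore save exponentially many queries even when a non-randomized solution is guaranteed to exist.

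## 1 Introduction

This paper concerns the problem
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$
where $X\subset\mathbb R^n$ is compact and convex, $f$ is smooth and possibly non-convex, and $g$ takes values in $\mathbb R^m$.

In fair classification and Neyman–Pearson classification, $g$ consists of error rates whose gradients are unavailable or uninformative. One differentiates a surrogate $\tilde g$ instead. Moon, Kim, Chandra, Brinton and Hashemi [1] state an $\widetilde{\mathcal O}(1/\epsilon^2)$ rate for proximal-perturbed Lagrangian methods with bounded multipliers, and they reach fairness constraints through sigmoid and hinge surrogates. If $\tilde g$ replaces $g$ everywhere, however, any guarantee concerns $\tilde g$. The true constraint may be violated, or enforced far too conservatively.

The standard remedy [2] keeps the true constraint in the multiplier update. With $\mathcal L(x,\lambda)=f(x)+\langle\lambda,\tilde g(x)\rangle$, its simplest form is
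$$x_{k+1}=\Pi_X[x_k-\eta\nabla_x\mathcal L(x_k,\lambda_k)],\qquad \lambda_{k+1}=[\lambda_k+\sigma g(x_{k+1})]_+ . \tag{2}$$
The same split occurs when multipliers are tuned on validation data [3], and when a discounted penalty guides a constrained policy [4].

A fixed point of (2) is stationary for $\mathcal L$, and it is feasible and complementary for the true constraints. One exists whenever $g$ is continuous and the multipliers are bounded. With a single constraint only one number has to be tuned, so one might expect bisection to suffice. This raises the question:

> *For which surrogates do bounded multipliers allow a fixed point of (2) to be found at the rate of gradient descent?*

In high dimension the answer is essentially: only those that have the true constraint boundary in one of their level sets. For all others, no algorithm has a rate polynomial in $1/\epsilon$ with a dimension-free exponent. The rate $\widetilde{\mathcal O}(1/\epsilon^2)$ returns once the output may be randomized.

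### 1.1 Related Work

**Exact constraints.** For $\tilde g=g$, exact penalty methods with a bounded penalty need $\mathcal O(1/\epsilon^2)$ evaluations [5]. Single-loop primal-dual methods are studied in [1, 6], and a fixed-penalty method attains $\mathcal O(1/\epsilon^2)$ under uniform LICQ [7]. We use no result of [1], whose theorems concern $\tilde g=g$.

**Surrogate constraints.** Cotter, Jiang and Sridharan [2] introduced proxy-Lagrangians. They note that Nash equilibria of general non-zero-sum games are hard to compute, and they obtain a randomized classifier from a weaker equilibrium notion. For non-convex problems their guarantee uses an approximate global minimization oracle. Hardness of general games says nothing about a game in which one player controls a single number, and we know of no earlier lower bound for that case.

**Fixed points and min-max problems.** Exponential lower bounds for Brouwer fixed points go back to [8]. Rubinstein [9] reached constant Euclidean accuracy by routing paths between codewords, and we borrow that routing. Min-max stationarity is hard with coupled constraints [10] and with product constraints [11, 12]. The query bound of [12] needs two high-dimensional players, non-concavity, and inverse-polynomial accuracy. Here the dual player is one-dimensional and has a linear payoff. Our use of a term that vanishes on a hyperplane to prescribe a force there resembles a device of [10].

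**Relaxed equilibria.** Section 4 uses the cutting-plane principle behind correlated equilibria [13] and expected variational inequalities [14]. We add a multiplier rule suited to (1).

### 1.2 Our Contributions

- **A dichotomy over surrogates (Theorem 11).** Fix $X$ and smooth scalar functions $g,\tilde g$, where $\{g=0\}$ is connected and regular. If $\tilde g$ is constant on $\{g=0\}$, then $\mathcal O(\epsilon^{-2})$ queries suffice. Otherwise the complexity lies between $\Omega(\epsilon^{-\lfloor n/2\rfloor+2})$ and $\mathcal O(\epsilon^{-n})$. Only the objective is chosen adversarially.

- **A sharp threshold (Theorem 12).** Let $\kappa$ bound the difference between the two constraint gradients. For $\kappa\le\epsilon/2$ the complexity is $\mathcal O(\epsilon^{-2})$. Once $\kappa/\epsilon$ exceeds an absolute constant, it is at least $(c\kappa/\epsilon)^{\lfloor n/2\rfloor-2}$, even for affine constraints. The problem is PPAD-hard at constant accuracy.

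- **The gradient descent rate by randomization (Theorems 14 and 15).** A randomized solution costs $\widetilde{\mathcal O}(m/\epsilon^2)$ gradients. This needs no global oracle, no feasible starting point and no continuity of $g$. For $m=1$, two points and $\mathcal O(1/\epsilon^2)$ gradients suffice.

### 1.3 Outline

Section 2 defines the solution concepts and the oracle model. Sections 3 and 4 treat non-randomized and randomized solutions. The appendices prove the lemmas of Section 3.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for projection, $N_X$ for the normal cone, and $\circ$ for the componentwise product. Let $\operatorname{osc}\varphi=\sup_X\varphi-\inf_X\varphi$.

A point $x\in X$ is *$\eta$-stationary* for $\varphi$ if $\operatorname{dist}(0,\nabla\varphi(x)+N_X(x))\le\eta$. On a product set this implies the same condition for each factor. For a coordinate $x_i\in[\alpha,\beta]$ it gives
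$$\partial_i\varphi(x)>\eta\ \Rightarrow\ x_i=\alpha,\qquad \partial_i\varphi(x)<-\eta\ \Rightarrow\ x_i=\beta. \tag{3}$$
The same holds with any vector field in place of $\nabla\varphi$.

Given $B>0$, let $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le B\}$.

**Definition 1 (Surrogate $\epsilon$-KKT solution).** This is a pair $(x,\lambda)\in X\times\Lambda$ such that $x$ is $\epsilon$-stationary for $\mathcal L(\cdot,\lambda)$ and
$$\|[g(x)]_+\|\le\epsilon,\qquad \sum_j|\lambda_jg_j(x)|\le\epsilon .$$

For $\tilde g=g$ these are the residuals used in [1, 6].

**Definition 2 (Randomized $\epsilon$-KKT solution).** This is a finitely supported distribution on $X\times\Lambda$ such that $x$ is $\epsilon$-stationary for $\mathcal L(\cdot,\lambda)$ at every pair in the support, and
$$\|[\mathbb E\,g(x)]_+\|\le\epsilon,\qquad \sum_j|\mathbb E\,\lambda_jg_j(x)|\le\epsilon .$$

The next assumption expresses boundedness of the multipliers as a property of the problem, so that it applies to every algorithm.

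**Assumption 3 (Bounded multipliers).** If $\lambda\in\Lambda$, $\|\lambda\|_1=B$, and $x$ is $\epsilon$-stationary for $\mathcal L(\cdot,\lambda)$, then $\langle\lambda,g(x)\rangle\le0$.

**Assumption 4.** For every $\lambda\in\Lambda$, the function $\mathcal L(\cdot,\lambda)$ has an $L$-Lipschitz gradient and oscillation at most $\Delta$. Moreover, $\|g\|_1\le B_g$ and $\|\nabla\tilde g\|\le M_g$ on $X$.

Assumption 3 holds, for example, if the $\tilde g_j\ge g_j$ are convex and $\tilde g_j(\bar x)\le-\gamma<0$ for some $\bar x\in X$ and all $j$. Indeed, convexity and stationarity give
$$\langle\lambda,g(x)\rangle\le-\gamma B+(\sup_X\|\nabla f\|+\epsilon)\operatorname{diam}X,$$
which is negative for large $B$.

If $g$ is continuous, Assumption 3 guarantees an exact solution. By Brouwer's theorem, the map
$$(x,\lambda)\mapsto\big(\Pi_X[x-\nabla_x\mathcal L(x,\lambda)],\ \Pi_\Lambda[\lambda+g(x)]\big)$$
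has a fixed point. There $x$ is stationary and $\lambda$ maximizes $\langle\cdot,g(x)\rangle$ over $\Lambda$. If some $g_j(x)>0$, then $\|\lambda\|_1=B$ and $\langle\lambda,g(x)\rangle>0$, a contradiction. Hence $g(x)\le0$ and $\langle\lambda,g(x)\rangle=0$.

**Oracle model.** In Section 3 we take $m=1$. A pair $(f,B)$ is *admissible* if $B\le1$, the gradient $\nabla f$ is bounded by $1$ and $1$-Lipschitz on $X$, and Assumption 3 holds. The algorithm knows $X,g,\tilde g,B$ and queries $(f,\nabla f)$. Let $\operatorname{Comp}(\epsilon)$ be the least number of queries with which a randomized algorithm finds a surrogate $\epsilon$-KKT solution with probability at least $1/2$ for every admissible pair.

Constants can be removed by scaling. Suppose that $(f,B)$ satisfies these bounds with $C\ge1$ in place of $1$, and satisfies Assumption 3 at accuracy $C\epsilon$. Then $(f/C,B/C)$ is admissible, and each of its $\epsilon$-solutions $(x,\lambda)$ gives a $C\epsilon$-solution $(x,C\lambda)$ for $(f,B)$.

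## 3 Non-randomized Solutions

Since a solution always exists, a lower bound cannot simply hide one in an otherwise simple instance. It must also remove the solution that the simple instance already has. We do this with a one-parameter family of potentials.

### 3.1 A Family of Potentials

Consider a directed graph on a finite set $V$, with in-degrees and out-degrees at most one. A known vertex $o$ has an outgoing edge and no incoming edge. Let $V_{\rm out}$ and $V_{\rm in}$ be the sets of vertices with an outgoing and an incoming edge, respectively. An *end* is a vertex other than $o$ that lies in exactly one of these sets. Finding an end, when successors and predecessors are given by circuits, is the PPAD-complete problem End-of-Line [15].

Let $n\ge6$, $d=\lfloor n/2\rfloor-2$ and $R\ge2$. Fix a *code*: points $c_v\in\mathbb R^d$, $v\in V$, of norm at most $R$ and pairwise distance at least $3$. Pairs of vectors in $\mathbb R^d$ are regarded as points of $\mathbb R^{n-4}$, padded by a zero if $n$ is odd. Put $e_v=(c_v,c_v)$.

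Let $S(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Each edge $(v,w)$ gets the route
$$\pi_{vw}(t)=\big(c_v+S(t-1)(c_w-c_v),\ \ c_v+S(t)(c_w-c_v)\big),$$
which runs from $e_v$ at $t=0$ to $e_w$ at $t=2$. Its first block is $c_v$ for $t\le1$, and its second block is $c_w$ for $t\ge1$. Distinct edges have distinct tails and distinct heads, so their routes are at distance at least $3$ at every time.

For $a\in\mathbb R^{n-4}$ define
$$\chi(a)=[1-\|a\|^2]_+^2,\qquad \chi_v(a)=\chi(a-e_v),\qquad \chi^t(a)=\sum_{(v,w)}\chi(a-\pi_{vw}(t)).$$
Let $\omega(z)=S(z-1)$. Fix a compactly supported, piecewise polynomial $C^1$ function $b$ with $b(z)=1+4z$ on $[0,3]$. The potential is
$$F(a,z,t)=z+\tfrac14\sqrt{1+\|a-e_o\|^2}-b(z)\,\psi(a,z,t), \tag{4}$$
where
$$\psi=(1-S(t-3))\big[(1-\omega)\chi^0+\omega\chi^t\big]+S(t-3)(1-\omega)\chi_o .$$
We pair it with a signal $h\in[-1,1]$ that does not depend on the edges:
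$$h(a,z,t)=(1-S(t-2))\,h_1(z)+S(t-2)\,h_2(a),$$
$$h_1(z)=1-2S(z)+2S(z-2),\qquad h_2(a)=2S(\|a-e_o\|^2-1)-1.$$

At time $0$, each vertex of $V_{\rm out}$ carries a vertical well. The upper half of every well then moves to the successor vertex. Afterwards all wells are whole again, except at $o$ and at the ends. Finally everything but the half-well at $o$ is erased. This shift lets the signal change sign without vanishing at any stationary point away from the ends.

Let $W=\{a:\|a\|\le2R\}\times[0,3]$.

**Lemma 5 (Signal at stationary points).** Let $t\in[0,4]$, and let $(a,z)$ be $\frac1{20}$-stationary for $F(\cdot,\cdot,t)$ on $W$. Then:

1. $h=1$ if $t=0$, and $h=-1$ if $t=4$;
2. if $|h|<1$, then $\|a-e_v\|<1$ for some end $v$.

The bumps in each sum have disjoint supports, and the first two derivatives of each route are $\mathcal O(R)$. Consequently, as functions of $(a,z,Rt)$, both $F$ and $h$ have gradients that are bounded by $C_0$ and $C_0$-Lipschitz on the whole space. Here $C_0\ge1$ is an absolute constant.

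### 3.2 Description of the Hard Instances

Put $Q=C_0+1$ and assume $R\ge2Q$. We use the variables $p=(u,t,q)\in\mathbb R^{n-3}\times\mathbb R\times\mathbb R$, with $Ru=(a,z)$, and one more scalar $y$. The set
$$Z=R^{-1}W\times[0,4]\times[-Q/R,\,Q/R]$$
contains $0$ and lies in the ball of radius $5$. We say that $p$ *reveals* the end $v$ if $\|a-e_v\|<1$.

For $\kappa\in(0,1]$ define
$$\phi_\kappa(p,y)=\frac{\kappa F(Ru,t)+h(Ru,t)\sin\big(R(y-\kappa q)\big)}{R^2}-yt. \tag{5}$$
On the hyperplane $y=\kappa q$ we have $\nabla_p\phi_\kappa=\kappa T(p)$, where
$$T(p)=\Big(\frac{\nabla_{a,z}F}{R},\ \ \frac{\partial_tF}{R^2}-q,\ \ -\frac hR\Big),$$
with $F$ and $h$ evaluated at $(Ru,t)$.

By the bounds above, there is an absolute constant $C_1\ge1$ with the following properties:

- $\nabla\phi_\kappa$ and $T$ are $C_1$-Lipschitz everywhere;
- $\|\nabla(\phi_\kappa+yt)\|\le C_1/R$ everywhere;
- $\|T\|\le C_1/R$ on $Z$.

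**Lemma 6 (Approximate zeros).** If $p\in Z$ and $\operatorname{dist}(0,T(p)+N_Z(p))\le1/(20R)$, then $p$ reveals an end.

**Lemma 7 (Affine embedding).** Let
$$X=Z\times[-1,1],\quad f=\phi_\kappa+6y,\quad g=\kappa q-y,\quad \tilde g=\kappa Q/R-y,\quad B=8 .$$
There are absolute constants $C\ge8$ and $c_1>0$ such that $\nabla f$ is bounded by $C$ and $C$-Lipschitz on $X$, and the following holds for $\epsilon\le c_1\kappa/R$. Assumption 3 is satisfied, and the $p$-component of every surrogate $\epsilon$-KKT solution reveals an end.

**Lemma 8 (Embedding into a given pair).** Let $g,\tilde g$ be $C^2$ near $X$. Suppose that $g(x^\circ)=0$ at an interior point $x^\circ$ of $X$ where $\nabla g$ and $\nabla\tilde g$ are linearly independent. There are positive constants $C,c_1,B$, depending only on $(X,g,\tilde g)$, with the following property. For every $R\ge2Q$, code and graph, there is an objective $f$ such that:

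1. $\nabla f$ is bounded by $C$ and $C$-Lipschitz on $X$;
2. a query to $f$ can be answered with one query to $F$;
3. for $\epsilon\le c_1/R$, Assumption 3 holds, and every surrogate $\epsilon$-KKT solution yields an end without further queries.

### 3.3 Complexity Guarantees

**Lemma 9 (Cost of finding an end).** For $R\ge24$ there is a code for which every algorithm that finds an end with probability at least $1/2$ on every graph needs at least $(R/48)^d$ queries to $(F,\nabla F)$.

Write $\Gamma=\{x\in X:g(x)=0\}$.

**Lemma 10 (Upper bounds).** Let $g,\tilde g$ be $C^2$ near $X$, and put $D=\operatorname{diam}X+\operatorname{osc}g+\operatorname{osc}\tilde g$.

1. If $\tilde g$ is constant on $\Gamma$, or if $\|\nabla g-\nabla\tilde g\|\le\epsilon/2$ on $X$, then $\operatorname{Comp}(\epsilon)\le1+72D/\epsilon^2$.
2. In all cases $\operatorname{Comp}(\epsilon)=\mathcal O(\epsilon^{-n})$, with a constant depending on $(X,g,\tilde g)$.

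**Theorem 11 (Dichotomy).** Let $X\subset\mathbb R^n$, $n\ge6$, be compact and convex with nonempty interior, and let $g,\tilde g$ be $C^2$ near $X$. Assume that $\Gamma\cap\operatorname{int}X$ is connected and dense in $\Gamma$, and that $\nabla g\ne0$ on it. As $\epsilon\to0$:

1. if $\tilde g$ is constant on $\Gamma$, then $\operatorname{Comp}(\epsilon)=\mathcal O(\epsilon^{-2})$;
2. otherwise, $\operatorname{Comp}(\epsilon)=\Omega(\epsilon^{-\lfloor n/2\rfloor+2})$ and $\operatorname{Comp}(\epsilon)=\mathcal O(\epsilon^{-n})$.

The constants depend only on $(X,g,\tilde g)$.

*Proof.* Lemma 10 gives the upper bounds. In the second case, density shows that $\tilde g$ is non-constant on the connected hypersurface $\Gamma\cap\operatorname{int}X$. Its tangential derivative is therefore nonzero at some point, and there the two gradients are independent. Apply Lemma 8 with $R$ a small constant multiple of $1/\epsilon$, scale as in Section 2, and use Lemma 9. ∎

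The next theorem has constants that do not depend on the dimension.

**Theorem 12 (Threshold and constant accuracy).** There is an absolute constant $c>0$ with the following property. For all $n\ge6$, $\kappa\in(0,1]$ and $0<\epsilon\le c\kappa$, there are a compact convex set $X$ in the ball of radius $6$ and affine functions $g,\tilde g$ with
$$\|\nabla\tilde g\|=1,\qquad\|\nabla g-\nabla\tilde g\|=\kappa,\qquad 0\le\tilde g-g\le\epsilon/c\ \text{ on }X,\qquad\min_X\tilde g\le-\tfrac12,$$
such that
$$\operatorname{Comp}(\epsilon)\ge(c\kappa/\epsilon)^{\lfloor n/2\rfloor-2}.$$
For $\kappa=1$ and a sufficiently small absolute constant $\epsilon$, finding a surrogate $\epsilon$-KKT solution of such instances is PPAD-hard, when $f$ and $\nabla f$ are given by polynomial-time evaluation algorithms.

*Proof.* Use Lemma 7 with $R=c_1\kappa/(C\epsilon)$, and divide $f$ and $B$ by $C$. For small $c$ we have $R\ge\max\{2Q,24\}$, $R/48\ge c\kappa/\epsilon$, and $0\le\tilde g-g\le2\kappa Q/R\le\epsilon/c$. Lemma 9 gives the query bound.

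For PPAD-hardness take an End-of-Line instance on $V=\{0,1\}^k$. There are an absolute constant $\delta_0>0$ and codes $\operatorname{Enc}:\{0,1\}^k\to\{\pm1\}^d$, with $d=\mathcal O(k)$, that can be encoded and corrected from $\delta_0d$ errors in polynomial time [16]. Fix a constant $R\ge\max\{2Q,2/\sqrt{\delta_0}\}$ and put $c_v=R\operatorname{Enc}(v)/\sqrt d$. These points are at distance at least $2R\sqrt{2\delta_0}\ge3$ from each other.

A vector within $3/2$ of $c_v$ has at most $9d/(4R^2)\le\delta_0d$ wrong signs, so $v$ can be recovered efficiently. By the locality shown in Appendix B.1, $f$ and $\nabla f$ can then be evaluated to any precision in polynomial time. The same decoding recovers an end from any solution. ∎

By Lemma 10, the threshold $\kappa\asymp\epsilon$ is sharp up to an absolute constant. By Markov's inequality, both lower bounds also apply to an algorithm whose random output has expected residuals summing to at most $\epsilon/2$. This covers guarantees for a uniformly sampled iterate, the form used in [1].

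## 4 Randomized Solutions

Definition 2 moves the expectation inside the constraint residuals. We show that this change removes the dependence on $n$. In this section $m$ is arbitrary and $g$ need not be continuous.

### 4.1 A Multiplier Rule

Associate with each pair $(x,\lambda)$ the vector $v=(g(x),\lambda\circ g(x))$, and let $\Theta_0=[0,1]^m\times[-1,1]^m$. For any distribution on pairs,
$$\max_{\theta\in\Theta_0}\langle\theta,\mathbb Ev\rangle=\|[\mathbb E\,g(x)]_+\|_1+\sum_j|\mathbb E\,\lambda_jg_j(x)|. \tag{6}$$

Let $\theta=(\alpha,\beta)$ with all $\alpha_j>0$. On $(\max_j\beta_j,\infty)$, the function $\nu\mapsto\sum_j\alpha_j/(\nu-\beta_j)$ decreases from $\infty$ to $0$. Let $\nu^*$ be the point where it equals $B$, and set
$$\nu=\max\{\nu^*,0\},\qquad\lambda_j(\theta)=\frac{\alpha_j}{\nu-\beta_j}. \tag{7}$$

**Lemma 13.** We have $\lambda(\theta)\in\Lambda$. Under Assumption 3, every $\epsilon$-stationary point $x$ of $\mathcal L(\cdot,\lambda(\theta))$ satisfies $\langle\theta,v\rangle\le0$.

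*Proof.* Membership follows from $\nu\ge\nu^*$. By (7), $\alpha+\beta\circ\lambda=\nu\lambda$, so $\langle\theta,v\rangle=\nu\langle\lambda,g(x)\rangle$. Either $\nu=0$, or $\|\lambda\|_1=B$ and Assumption 3 applies. ∎

### 4.2 Description of Algorithm

**Algorithm 1.** Put $H=(1+B)B_g$ and $K=\lceil5m\ln(1+H/\epsilon)\rceil$. For $k=0,\dots,K-1$:

1. Let $\theta_k$ be the centroid of $\Theta_k$, and set $\lambda_k=\lambda(\theta_k)$.
2. Run projected gradient descent on $\mathcal L(\cdot,\lambda_k)$ with step size $1/L$ until a step has length at most $\epsilon/(2L)$. Let $x_k$ be the endpoint of that step.
3. Set $v_k=(g(x_k),\lambda_k\circ g(x_k))$. If $v_k=0$, return $(x_k,\lambda_k)$.
4. Set $\Theta_{k+1}=\{\theta\in\Theta_k:\langle\theta-\theta_k,v_k\rangle\ge0\}$.

Finally, solve a linear program to find the distribution on the pairs $(x_k,\lambda_k)$ that minimizes (6).

Each $\Theta_k$ has nonempty interior, so its centroid is interior to $\Theta_0$ and (7) applies. Computing centroids requires no oracle calls.

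### 4.3 Convergence Guarantees

A projected gradient step of length $\ell$ decreases $\mathcal L(\cdot,\lambda)$ by at least $L\ell^2/2$ and ends at a $2L\ell$-stationary point. Thus step 2 returns an $\epsilon$-stationary point, and each of its steps except the last decreases $\mathcal L$ by at least $\epsilon^2/(8L)$.

**Theorem 14 (Many constraints).** Under Assumptions 3 and 4, Algorithm 1 finds a randomized $\epsilon$-KKT solution using at most $K$ evaluations of $g$ and
$$K\big(1+8L\Delta/\epsilon^2\big)=\widetilde{\mathcal O}(m/\epsilon^2)$$
gradients of $\mathcal L$. The support can be reduced to at most $2m+1$ pairs.

*Proof.* The counts follow from the preceding paragraph. An early return is already a solution, so suppose that all $K$ rounds are completed.

Assume that some $\theta^*\in\Theta_0$ has $\langle\theta^*,v_k\rangle>\epsilon$ for every $k$. Put $r=\epsilon/(\epsilon+H)$. Since $\|v_k\|_1\le H$, every $\theta\in(1-r)\theta^*+r\Theta_0$ satisfies
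$$\langle\theta,v_k\rangle>(1-r)\epsilon-rH=0\ge\langle\theta_k,v_k\rangle,$$
where the last inequality is Lemma 13. Hence $\operatorname{vol}\Theta_K\ge r^{2m}\operatorname{vol}\Theta_0$.

By Grünbaum's theorem [17], a halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Therefore $r^{2m}\le(1-1/e)^K<e^{-2K/5}\le r^{2m}$, a contradiction.

Thus $\max_{\theta\in\Theta_0}\min_k\langle\theta,v_k\rangle\le\epsilon$. By the minimax theorem, some distribution makes (6) at most $\epsilon$. Carathéodory's theorem in $\mathbb R^{2m}$ bounds the support. ∎

**Theorem 15 (One constraint).** Let $m=1$. Under Assumptions 3 and 4, $\mathcal O\big(L\Delta/\epsilon^2+\log(2+BM_g/\epsilon)\big)$ gradients suffice to find one multiplier $\lambda\in[0,B]$ and a distribution on at most two $\epsilon$-stationary points of $\mathcal L(\cdot,\lambda)$ with
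$$\mathbb E\,g(x)\le0,\qquad\lambda\,\mathbb E\,g(x)=0.$$

*Proof.* Run every descent to accuracy $\epsilon/2$, starting from the previous output. Begin with $\lambda^-=0$ and obtain $x^-$. If $g(x^-)\le0$, return it. Otherwise take $\lambda^+=B$ and obtain $x^+$, which has $g(x^+)\le0$ by Assumption 3.

Bisect while preserving $g(x^-)>0\ge g(x^+)$, until $\lambda^+-\lambda^-\le\epsilon/(2M_g)$. Both points are then $\epsilon$-stationary for $\mathcal L(\cdot,\lambda^+)$. Mix them so that $\mathbb E\,g=0$.

To count steps, shift $\tilde g$ so that it vanishes at the initial point. This changes no iterate and gives $B|\tilde g|\le2\Delta$. The multiplier travels a total distance of at most $2B$, so its changes raise $\mathcal L$ by at most $4\Delta$ in total. All descents together therefore decrease $\mathcal L$ by at most $5\Delta$. They use at most $160L\Delta/\epsilon^2$ steps, plus one final step per run. ∎

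On the instances of Theorem 12, a coin flip between two points thus costs $\mathcal O(\epsilon^{-2})$ queries, while a single point costs at least $(c\kappa/\epsilon)^{\lfloor n/2\rfloor-2}$.

## 5 Conclusions

Bounded multipliers guarantee that a surrogate Lagrangian method has a fixed point, but they do not make it accessible. With one constraint, any variation of the surrogate along the true constraint boundary makes the worst-case cost exponential in the dimension. No choice of penalty, perturbation or step size avoids this. Randomizing over a few points restores the $\widetilde{\mathcal O}(1/\epsilon^2)$ rate sought in [1], with the true constraints holding on average.

The lower bounds are worst-case over smooth objectives, so they leave room for structured losses. We have not closed the gap between the exponents $\lfloor n/2\rfloor-2$ and $n$. We also do not know whether the factor $m$ in Theorem 14 is necessary, or whether a single-loop method attains that rate.

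## Appendix A. Proofs for the Hard Instances

### A.1 Proof of Lemma 5

Fix the stationary point $(a,z)$. Say that $\psi$ *matches* a function if their values and $(a,z)$-gradients agree at this point. We use two observations.

**(A)** *If $\psi$ matches $0$, or a bump $\chi(\cdot-e)$ with $\|e\|\le\sqrt2R$, then $z\in\{0,3\}$.*

Otherwise $|\partial_zF|=|1-4\psi|\le1/20$, so $\psi\in[1/9,9/16]$. This rules out the zero function. For the bump, $r=\|a-e\|$ satisfies $1-r^2\in[1/3,3/4]$. Hence $1/2\le r<1$ and
$$\|\nabla_a\psi\|=4r(1-r^2)\ge2/3.$$
The point $a$ is interior to its ball, because $\sqrt2R+1<2R$. But $\|\nabla_aF\|\ge2/3-1/4>1/20$, a contradiction.

**(B)** *If $\psi$ matches $(1-\omega)\chi_o$, then $\|a-e_o\|<1$ and $z\in[1,2]$. In particular, $h_1=h_2=-1$.*

Let $r=\|a-e_o\|$, and suppose first that $z=0$. By (3), $1-4\chi_o(a)\ge-1/20$, which forces $r\ge1/2$. Since $-\chi_o$ is radially nondecreasing,
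$$\Big\langle\nabla_aF,\frac{a-e_o}r\Big\rangle\ge\frac r{4\sqrt{1+r^2}}>\frac1{10}.$$
Every normal vector of the ball at $a$ has nonnegative inner product with $a-e_o$. This contradicts stationarity.

Hence $z>0$, and (3) gives $\partial_zF\le1/20$. If $r\ge1$ or $z\ge2$, then $\partial_zF=1$, which is impossible. Finally, (A) excludes $0<z<1$. This proves (B).

**Times $t\le2$.** Here $h=h_1(z)$. We have $\psi=\chi^0$ for $z\in(0,1)$ and $\psi=\chi^t$ for $z\in(2,3)$. The bumps in each sum are disjoint, so (A) gives $z\in\{0,3\}\cup[1,2]$. Thus $|h|=1$. At $t=0$ we have $\psi=\chi^0$ at all heights, so $z\in\{0,3\}$ and $h=1$.

**Times $t\ge2$.** Here
$$\psi=(1-\omega)\chi_o+(1-S(t-3))\sum_{v\ne o}\big[(1-\omega)\mathbf 1_{v\in V_{\rm out}}+\omega\mathbf 1_{v\in V_{\rm in}}\big]\chi_v .$$
If $t=4$, then (B) gives $h=-1$. The same holds if $\|a-e_v\|\ge1$ for every $v\in(V_{\rm out}\cup V_{\rm in})\setminus\{o\}$.

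Otherwise $\|a-e_v\|<1$ for one such $v$, and so $h_2(a)=1$. If $t\ge3$, then $h=h_2=1$. If $t\in[2,3]$ and $v$ is not an end, then $\psi$ matches $\chi_v$. By (A), $h_1(z)=1$, and again $h=1$. Hence $|h|<1$ is possible only if $v$ is an end. ∎

### A.2 Proof of Lemma 6

The $u$-block of the hypothesis says that $Ru$ is $\frac1{20}$-stationary for $F(\cdot,\cdot,t)$ on $W$. Suppose that $p$ reveals no end. By Lemma 5, $h=\pm1$.

If $h=1$, the $q$-component of $T$ is $-1/R$, so (3) gives $q=Q/R$. Since $|\partial_tF|\le C_0R$, the $t$-component is then at most $(C_0-Q)/R=-1/R$. Hence $t=4$, where Lemma 5 gives $h=-1$.

If $h=-1$, the same argument gives $q=-Q/R$ and $t=0$, where Lemma 5 gives $h=1$. Both cases are contradictory. ∎

### A.3 Proof of Lemma 7

The bounds on $\nabla f$ follow from those on $\phi_\kappa$. On $X$ we have $|\kappa q|\le1/2$ and
$$\partial_yf=6-t+R^{-1}h\cos(R(y-\kappa q))\in[3/2,\,13/2],\qquad\partial_y\mathcal L=\partial_yf-\lambda.$$
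Take $c_1=1/(20(1+C_1))$, so that $\epsilon<1/2$. At $\lambda=8$, stationarity forces $y=1$, and then $g\le-1/2$. This is Assumption 3.

At a surrogate $\epsilon$-KKT solution, $g\le\epsilon$ implies $y>-1$. By (3), $\lambda\ge3/2-\epsilon\ge1$. Complementarity then gives $|y-\kappa q|\le\epsilon$. Therefore
$$\operatorname{dist}(0,\kappa T(p)+N_Z(p))\le(1+C_1)\epsilon\le\frac\kappa{20R},$$
and Lemma 6 applies. ∎

### A.4 Proof of Lemma 8

**Step 1: removing the boundary of $Z$.** For a large absolute constant $P$, let
$$E(p,y)=\phi_1(p,y)+\tfrac P2\operatorname{dist}(p,Z)^2 .$$
Write $\bar p=\Pi_Zp$ and $\delta=\|p-\bar p\|$. At $y=q$,
$$\nabla_pE=T(p)+P(p-\bar p).$$
Suppose that this vector has norm at most $1/(40R)$. Since $\|T(p)\|\le C_1/R+C_1\delta$, we get $(P-C_1)\delta\le(C_1+1)/R$. For large $P$ this gives $C_1\delta\le1/(40R)$, so
$$\|T(\bar p)+P(p-\bar p)\|\le1/(20R).$$
Because $p-\bar p\in N_Z(\bar p)$, Lemma 6 shows that $\bar p$ reveals an end.

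**Step 2: compact support.** For $\|p\|\ge10$ we have $\langle p-\bar p,p\rangle\ge\|p\|^2/2$ and $\|T(p)\|\le2C_1\|p\|$. Also, by (4) and (5), $\phi_1$ is bounded by an absolute constant on $\{\|p\|\le11,\ |y|\le12\}$. Enlarging $P$ if necessary, we obtain at $y=q$
$$\langle\nabla_pE,p\rangle\ge\tfrac P4\|p\|^2,\qquad E\le P\|p\|^2\qquad(10\le\|p\|\le11). \tag{8}$$
With $\zeta(p)=S(11-\|p\|)$, define
$$\varphi(p,y)=\zeta(p)\,S(12-|y|)\Big(\frac{E(p,y)}{2P}-\frac{\|p\|^2}2\Big),\qquad U(p)=p+\nabla_p\varphi(p,y)\big|_{y=q}.$$
The gradient of $\varphi$ is bounded by an absolute constant $C_2$ and is $C_2$-Lipschitz.

For $\|p\|\ge11$ we have $U(p)=p$. For $10\le\|p\|\le11$, (8) and $\langle\nabla\zeta,p\rangle\le0$ give
$$\langle U,p\rangle=(1-\zeta)\|p\|^2+\frac\zeta{2P}\langle\nabla_pE,p\rangle+\langle\nabla\zeta,p\rangle\Big(\frac E{2P}-\frac{\|p\|^2}2\Big)\ge\frac{\|p\|^2}8 .$$
For $\|p\|\le10$ we have $U=\nabla_pE/(2P)$. Together with Step 1, this proves
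$$\|U(p)\|\le\frac1{80PR}\quad\Longrightarrow\quad\Pi_Zp\text{ reveals an end.} \tag{9}$$

**Step 3: a chart.** Put $y(x)=\tilde g(x^\circ)-\tilde g(x)$ and $q(x)=g(x)+y(x)$. Their gradients at $x^\circ$ are independent. Complete them by $n-2$ affine functions vanishing at $x^\circ$ to a map $\Phi_0=(u,t,q,y)$ whose derivative $A$ at $x^\circ$ is invertible.

Let $\beta$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Set
$$\Phi(x)=A(x-x^\circ)+\beta\Big(\frac{x-x^\circ}r\Big)\big(\Phi_0(x)-A(x-x^\circ)\big).$$
Since $\Phi_0$ is $C^2$, we have $\sup\|D\Phi-A\|=\mathcal O(r)$. For small $r$, the map $\Phi$ is therefore a $C^2$ diffeomorphism of $\mathbb R^n$. It equals $A(x-x^\circ)$ near $\partial X$, and it equals $\Phi_0$ on an open ball $X_0\subset\operatorname{int}X$ around $x^\circ$. Let $C_3=\sup\|(D\Phi)^{-1}\|$.

The only stationary point of $f_0=\frac12\|\Phi\|^2$ on $X$ is $x^\circ$. In the interior this follows from invertibility of $D\Phi$. On the boundary it follows from $\langle\nabla f_0(x),x-x^\circ\rangle>0$. By compactness and closedness of the graph of $N_X$, there is $\gamma>0$ such that no point of $X\setminus X_0$ is $\gamma$-stationary for $f_0$.

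**Step 4: the objective.** For $s>0$ put $\varrho=s/(4C_2)$, $B=2s$, and
$$f(x)=f_0(x)+s\,\Phi_n(x)+\varrho^2\varphi(\Phi(x)/\varrho),$$
where $\Phi_n$ is the last coordinate of $\Phi$. For $\lambda\in[0,B]$ we have $\|\nabla_x\mathcal L-\nabla f_0\|=\mathcal O(s)$ on $X$. Fix $s$ so that this is at most $\gamma/2$. None of these choices depends on $R$, the code or the graph, so claims 1 and 2 hold.

Let $\epsilon\le c_1/R$ with $c_1$ small, and let $x$ be $\epsilon$-stationary for $\mathcal L(\cdot,\lambda)$ with $\lambda\in[0,B]$. Then $x\in X_0$. In the coordinates $(p,y)=\Phi(x)$ we have $g=q-y$ and $\tilde g=\tilde g(x^\circ)-y$. Stationarity gives
$$\big\|p+\varrho\nabla_p\varphi(p/\varrho,y/\varrho)\big\|\le C_3\epsilon,\qquad\big|y+s-\lambda+\varrho\,\partial_y\varphi(p/\varrho,y/\varrho)\big|\le C_3\epsilon. \tag{10}$$
Since $\varrho\|\nabla\varphi\|\le s/4$, it follows that
$$|g(x)-(s-\lambda)|\le s/2+2C_3\epsilon. \tag{11}$$
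At $\lambda=B$, (11) gives $g(x)<0$, which is Assumption 3.

At a surrogate $\epsilon$-KKT solution, (11) and $g(x)\le\epsilon$ give $\lambda\ge s/4$. Complementarity then gives $|q-y|\le4\epsilon/s$. Substituting in (10),
$$\varrho\,\|U(p/\varrho)\|\le(C_3+4C_2/s)\,\epsilon .$$
For small $c_1$, (9) shows that $\Pi_Z(p/\varrho)$ reveals an end. ∎

## Appendix B. Proofs of the Query Bounds

### B.1 Proof of Lemma 9

Take a maximal $3$-separated subset of the ball of radius $R$ in $\mathbb R^d$. The balls of radius $3$ around its points cover that ball, so $|V|\ge(R/3)^d\ge8$.

**Locality.** Each of the two blocks of $a$ is at distance less than $3/2$ from at most one codeword. A bump that is nonzero near $(a,t)$ belongs to an edge leaving the vertex identified by the first block, or entering the vertex identified by the second. So two *vertex queries*, each returning the predecessor and successor of a vertex, determine $F$ in a neighborhood of the query point. In particular, the lower bounds also hold for oracles that return higher derivatives.

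**Hard distribution.** Let the graph be a uniformly random Hamiltonian path starting at $o$. Its only end is its last vertex. By averaging we may fix the algorithm's random bits, and we count its answer as one more vertex query.

Suppose that the first $j-1$ vertex queries miss the end. The known edges split $V$ into at least $|V|-2(j-1)$ path fragments, counting isolated vertices. Conditionally, the fragments that do not contain $o$ appear in uniformly random order. So the $j$-th query hits the end with probability at most $1/(|V|-2j+1)$.

Fewer than $|V|/4$ vertex queries therefore succeed with probability less than $1/2$. The number of queries to $F$ is at least $|V|/8-1/2\ge|V|/16\ge(R/48)^d$. ∎

### B.2 Proof of Lemma 10

**Part 1.** Suppose that $\tilde g=\tau$ on $\Gamma$. If $\Gamma$ is empty, let $\tau$ be any value of $\tilde g$ on $X$. Define $\Psi=\tilde g-\tau$ where $g>0$, and $\Psi=0$ elsewhere. This function is continuous on $X$ and known to the algorithm. Iterate
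$$x_{k+1}\in\operatorname*{argmin}_{x\in X}\ \langle\nabla f(x_k),x\rangle+B\Psi(x)+\|x-x_k\|^2 .$$
Each iteration uses one query and decreases $f+B\Psi$ by at least $\frac12\|x_{k+1}-x_k\|^2$. Since $\operatorname{osc}(f+B\Psi)\le D$, a step of length at most $\epsilon/3$ occurs within $1+18D/\epsilon^2$ iterations.

At its endpoint $x=x_{k+1}$, there is $\lambda\in[0,B]$ with
$$0\in\nabla f(x_k)+2(x-x_k)+\lambda\nabla\tilde g(x)+N_X(x),$$
where $\lambda=B$ if $g(x)>0$ and $\lambda=0$ if $g(x)<0$. Off $\Gamma$ this is the smooth optimality condition. On $\Gamma$, note that $\Psi\le[\tilde g-\tau]_+$ with equality at $x$. So $x$ also minimizes the subproblem with $[\tilde g-\tau]_+$ in place of $\Psi$, and the optimality condition of that problem supplies $\lambda$.

Thus $x$ is $\epsilon$-stationary for $\mathcal L(\cdot,\lambda)$. Assumption 3 excludes $g(x)>0$, so $g(x)\le0$ and $\lambda g(x)=0$.

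Suppose instead that $\|\nabla g-\nabla\tilde g\|\le\epsilon/2$. Run the same iteration with $\Psi=[g]_+$ to accuracy $\epsilon/2$, which takes at most $1+72D/\epsilon^2$ queries. The output is $\epsilon/2$-stationary for $f+\lambda g$. Since $\lambda\le1$, it is $\epsilon$-stationary for $\mathcal L(\cdot,\lambda)$, and we conclude as before.

**Part 2.** Query $\nabla f$ on a $\delta$-net of $X$ of size $\mathcal O(\delta^{-n})$. For each net point $x$, and each $\lambda$ in a $\delta$-net of $[0,B]$ containing $0$, compute $x^+=\Pi_X[x-\nabla_x\mathcal L(x,\lambda)]$. This point is $\mathcal O(\|x^+-x\|)$-stationary, with a known constant. All residuals of $(x^+,\lambda)$ can therefore be bounded without further queries.

Let $(x^*,\lambda^*)$ be an exact solution, which exists by Section 2. Choose $x$ and $\lambda$ within $\delta$ of $x^*$ and $\lambda^*$, with $\lambda=0$ if $\lambda^*=0$. Then $\|x^+-x^*\|=\mathcal O(\delta)$, and all three residual bounds are $\mathcal O(\delta)$. Taking $\delta$ to be a small constant multiple of $\epsilon$ completes the proof. ∎
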